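# The coverage of smallest tolerance caps for directional data in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smallest spherical cap containing a prescribed number of observations covers less probability than its empirical content suggests. We find the exact leading term of this deficit for $n$ observations on $S^d$, when $d\to\infty$, $d(\log n)^4=o(n^{2/3})$ and the content exceeds $1/2$. No symmetry is assumed. We require a population cap with radius bounded away from $0$ and $\pi/2$, a regular density, and a distribution on the boundary of the cap with well-conditioned covariance and approximately normal projections. The deficit is an explicit spectral integral, of order $d^{1/2}n^{-2/3}$. Under these conditions the usual calibration attains its confidence level if and only if $d=o(n^{1/3})$, and a half-sample correction restores the level for $d=O(n^{1/3})$. The main step is a closed asymptotic formula for the maximum of Lévy's Brownian motion minus any well-conditioned positive quadratic form in high dimension.

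*Mathematics Subject Classification (2020):* 62G15, 62H11, 60G15, 82D30.

*Key words:* tolerance region, directional data, minimum volume set, cube root asymptotics, Lévy Brownian motion, spin glass.

## 1 Introduction

The tolerance regions of Wilks (1941) and Tukey (1947) have an exactly known coverage distribution, but they need not be small. Di Bucchianico, Einmahl and Mushkudiani (2001) proposed to take instead the smallest set in a given class that contains $k$ observations. Mushkudiani (2000) developed this method for arcs and spherical caps. When the population minimizer is unique, the choice

$$k=\big\lceil nt+z_\alpha\sqrt{nt(1-t)}\,\big\rceil,\qquad z_\alpha=\Phi^{-1}(1-\alpha),\tag{1}$$

gives content at least $t$ with probability tending to $1-\alpha$. Here $\Phi$ is the standard normal distribution function.

This limit ignores the cost of fitting the cap to the observations that are then counted. The cost is visible already on the circle. In one of Mushkudiani's simulations a nominal level of 95% came out as 85.1%, and the proposed remedy was to add as many observations as lie on the boundary. We determine the cost when the dimension is large.

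In fixed dimension the question belongs to the cube root asymptotics of Chernoff (1964) and Kim and Pollard (1990); see Berthet and Einmahl (2022) for minimum volume sets. The limit is the maximum of a Gaussian field with quadratic drift, which Groeneboom (1989) analysed in dimension one. In growing dimension, Mukherjee, Banerjee and Ritov (2021) obtained rates for the related maximum score estimator. Projections of Gaussian samples with $d$ proportional to $n$ are studied by Montanari and Zhou (2024).

We show that in high dimension the maximum has a closed form. Let $B$ be Lévy's Brownian motion on $\mathbb R^d$, and let $H$ be positive definite with bounded condition number. Then, in probability as $d\to\infty$,

$$\sup_u\big\{B(u)-\tfrac12\langle u,Hu\rangle\big\}\sim \frac{3}{4^{4/3}}\int_0^\infty\big(\operatorname{tr}(H+\lambda)^{-2}\big)^{2/3}\,d\lambda .$$

Under the conditions of Section 2, this yields the coverage deficit of the smallest cap, including its constant.

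When $H$ is a multiple of the identity, the formula can be deduced from the zero temperature Parisi formula of Chen and Sen (2017). That reduction is not available for general $H$. Bates and Sohn (2022) give variational formulas for related models with several species, and Mézard and Parisi (1991) made replica calculations of a similar form for random manifolds. To our knowledge the formula for general $H$ is new.

Our proof does not use the Parisi formula. The upper bound adapts Guerra's (2003) bound, in the cascade form of Aizenman, Sims and Starr (2003). The lower bound builds a path of orthogonal steps, following Subag (2021) and Montanari (2019), and reveals the field gradually, as in Huang and Sellke (2023). The two bounds meet because $(\operatorname{tr}(H+\lambda)^{-2})^{-1/3}$ is concave in $\lambda$ for every spectrum.

Section 2 gives the conditions and the local geometry of caps. The results are stated and proved in Section 3, and Section 4 contains examples.

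## 2 The setup

Let $X,X_1,\dots,X_n$ be i.i.d. with an absolutely continuous distribution $P$ on the unit sphere $S^d\subset\mathbb R^{d+1}$. Let $P_n$ be the empirical distribution of $X_1,\dots,X_n$. Both $d$ and $P$ depend on $n$, and

$$d\to\infty,\qquad d(\log n)^4=o(n^{2/3}).\tag{2}$$

Write $C(\theta,s)=\{x\in S^d:\langle\theta,x\rangle\ge s\}$ for the cap with centre $\theta$ and threshold $s$. Let $C_n=C(\theta_n,s_n)$ be a smallest cap containing at least $k$ observations. Thus $\theta_n$ maximizes the $k$th largest of the $\langle\theta,X_i\rangle$, and $s_n$ is the maximum. Almost surely no hyperplane contains $d+2$ observations, so

$$k\le nP_n(C_n)\le k+d.\tag{3}$$

Fix $t\in(1/2,1)$. For a direction $\mu\in S^d$ write

$$X=T\mu+\sqrt{1-T^2}\,Y,$$

where $Y$ is a unit vector in $\mu^\perp\cong\mathbb R^d$. Choose $s_0$ so that $C_0=C(\mu,s_0)$ has content $t$. We assume that for some $\mu$, and a constant $K$ not depending on $n$, the following hold.

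**(A1)** $1/K\le s_0\le 1-1/K$, and $\mathbb E\langle w,Y\rangle^2\le K\|w\|^2/d$ for all $w\in\mathbb R^d$.

**(A2)** Given $Y$, the variable $T$ has a density $g(\cdot\mid Y)$ on $(-1,1)$ that is bounded by $K\sqrt d$ and is $Kd$-Lipschitz. Moreover $g_0:=\mathbb E\,g(s_0\mid Y)\ge\sqrt d/K$.

**(A3)** Let $Y_0$ have the law of $Y$ given $T=s_0$, that is, the law of $Y$ weighted by $g(s_0\mid Y)/g_0$. Then $\mathbb EY_0=0$, the covariance matrix $\Gamma$ of $Y_0$ has eigenvalues in $[1/(Kd),K/d]$, and uniformly in $w$,

$$\mathbb E|\langle w,Y_0\rangle|=(1+o(1))\sqrt{2\langle w,\Gamma w\rangle/\pi}.$$

The equation $\mathbb EY_0=0$ is the first order condition for $C_0$ to be a smallest cap of content $t$. The last display asks that projections of $Y_0$ have the first absolute moments of a normal law. Neither symmetry nor independence of $T$ and $Y$ is required.

Define

$$J(\Gamma)=\int_0^\infty\big(\operatorname{tr}(\Gamma^{-1}+\lambda)^{-2}\big)^{2/3}d\lambda,\qquad 
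\Delta_n=\Big(\frac{g_0(1-s_0^2)}{2\pi s_0\,n^2}\Big)^{1/3}J(\Gamma).$$

We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on $K$ and $t$, and $a\asymp b$ if also $b\lesssim a$. The functional $J$ increases in each eigenvalue, $J(c\Gamma)=c^{1/3}J(\Gamma)$, and $J(I/d)=3d^{1/3}$. Hence $\Delta_n\asymp d^{1/2}n^{-2/3}$. With $\ell=d(\log n)/n$, condition (2) gives

$$\Delta_n\to0,\quad n^{-2/3}=o(\Delta_n),\quad \ell\sqrt{\log n}=o(\Delta_n),\quad \ell n^{-1/2}=o(\Delta_n^2).\tag{4}$$

We parametrize the caps near $C_0$ by

$$D(w,y)=\{x\in S^d:\langle\mu+w,x\rangle\ge s_0+y/g_0\},\qquad w\in\mu^\perp,\ \|w\|\le1,\ |y|\le g_0/(2K).$$

This cap has threshold $s(w,y)=(s_0+y/g_0)(1+\|w\|^2)^{-1/2}$. Put $Q(w)=g_0s_0\|w\|^2/2$. As $w,y\to0$,

$$g_0(s(w,y)-s_0)=y-(1+o(1))Q(w).\tag{5}$$

Finally let $L=g_0(2(1-s_0^2)/\pi)^{1/2}\,\Gamma^{1/2}$. Its eigenvalues are of order one.

**Lemma 1** *Under (A1)–(A3), uniformly in the parameters:*

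*(a)* $P(D(w,y)\triangle D(w',y'))\lesssim\|w-w'\|+|y-y'|$;

*(b)* $P(D(w,y))=t-y+O(\|w\|^2+y^2)$;

*(c)* $P(D(w,0)\triangle D(w',0))=\big(1+o(1)+O(\|w\|+\|w'\|)\big)\|L(w-w')\|$.

**Proof** For $|c|<1$, the inequality $T+z\sqrt{1-T^2}\ge c$ is equivalent to

$$T\ge\tau(c,z):=\frac{c-z\sqrt{1+z^2-c^2}}{1+z^2}.$$

We use this with $c=s_0+y/g_0$ and $z=Z:=\langle w,Y\rangle$. On this range $\tau$ has bounded first and second derivatives. Part (a) follows from $g\le K\sqrt d$ and (A1).

For (b), we have

$$\tau-s_0=y/g_0-\sqrt{1-s_0^2}\,Z+O(y^2/d+Z^2),$$

$$\mathbb P(T\ge\tau\mid Y)-\mathbb P(T\ge s_0\mid Y)=-g(s_0\mid Y)(\tau-s_0)+O(d(\tau-s_0)^2).$$

Take expectations, using $\mathbb E[g(s_0\mid Y)Z]=0$ and $d\,\mathbb EZ^2\lesssim\|w\|^2$.

For (c), put $Z'=\langle w',Y\rangle$. Given $Y$, the probability of the symmetric difference is

$$\Big(g(s_0\mid Y)\sqrt{1-s_0^2}+O\big(d(|Z|+|Z'|)\big)\Big)|Z-Z'|.$$

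Apply (A3) to the main term, and Cauchy–Schwarz and (A1) to the remainder. □

Set

$$\Xi(w,y)=(P_n-P)(D(w,y))-(P_n-P)(C_0).$$

Differences of two caps have shatter coefficient at most $(2n+1)^{2(d+2)}$ on $2n$ points. We apply the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). With probability tending to one, they give $|P_n(D)-P(D)|\lesssim\sqrt{\ell P(D)}+\ell$ for all caps and differences of caps $D$. On this event,

$$|\Xi(w,y)-\Xi(w',y')|\lesssim\sqrt{\ell(\|w-w'\|+|y-y'|)}+\ell\tag{6}$$

for all values of the parameters.

## 3 Main Results

**Theorem 1** *Fix $t\in(1/2,1)$. Assume (2) and (A1)–(A3), and let $k/n=t+O(n^{-1/2}+\Delta_n)$. With $V_n=P_n(C_0)-k/n$,*

$$P(C_n)=t-V_n-\Delta_n+o_P(\Delta_n),\tag{7}$$

$$g_0(s_n-s_0)=V_n+\tfrac34\Delta_n+o_P(\Delta_n).\tag{8}$$

The variable $nP_n(C_0)$ is binomial with parameters $n$ and $t$, and it accounts for the classical normal limit. By (7), fitting the cap costs a further $(1+o_P(1))n\Delta_n$ observations.

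The proof rests on the following theorem. Lévy's Brownian motion is the continuous centred Gaussian field on $\mathbb R^d$ with $B(0)=0$ and $\mathbb E(B(u)-B(v))^2=\|u-v\|$. For positive definite $H$ put

$$\Lambda(H)=3\cdot4^{-4/3}J(H^{-1}).$$

**Theorem 2** *Let $H=H_d$ be symmetric $d\times d$ matrices with eigenvalues in $[1/K,K]$. As $d\to\infty$,*

$$\frac1{\Lambda(H)}\sup_{u\in\mathbb R^d}\big\{B(u)-\tfrac12\langle u,Hu\rangle\big\}\to1\quad\text{in probability.}$$

By Brownian scaling, the same holds whenever the condition number of $H$ is bounded.

We use the Sudakov–Fernique inequality in the following form (Chatterjee, 2005a). If Gaussian vectors $U,W$ have equal means and $\operatorname{Var}(U_i-U_j)\le\operatorname{Var}(W_i-W_j)$ for all $i,j$, then $\mathbb E\max U_i\le\mathbb E\max W_i$. We also use two consequences of Dudley's entropy bound, valid for $r>0$ and $0<\varepsilon<1/2$:

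$$\mathbb E\sup_{\|u\|\le r}|B(u)|\lesssim\sqrt{dr},\qquad 
\mathbb E\sup_{\substack{\|u\|,\|v\|\le1\\ \|u-v\|\le\varepsilon}}|B(u)-B(v)|\lesssim\sqrt{d\varepsilon\log(1/\varepsilon)}.\tag{9}$$

For $\lambda\ge0$ define

$$\varphi(\lambda)=\operatorname{tr}(H+\lambda)^{-1},\qquad\psi(\lambda)=\operatorname{tr}(H+\lambda)^{-2},\qquad a(\lambda)=(4\psi(\lambda))^{-1/3}.$$

By Cauchy–Schwarz,

$$(\psi^{-1/2})''=3\psi^{-5/2}\big[(\operatorname{tr}(H+\lambda)^{-3})^2-\psi\operatorname{tr}(H+\lambda)^{-4}\big]\le0.$$

So $a$ is strictly increasing and strictly concave. For fixed $H$ and $\lambda\to\infty$, the functions $a$ and $a'$ have orders $\lambda^{2/3}$ and $\lambda^{-1/3}$. Since $\psi=-\varphi'=1/(4a^3)$, integration by parts gives

$$\Lambda(H)=\int_0^\infty\Big(\frac{a\psi}2+\frac1{16a^2}\Big)d\lambda
=\frac{a(0)\varphi(0)}2+\frac12\int_0^\infty\varphi\,a'\,d\lambda+\int_0^\infty\frac{d\lambda}{16a^2}.\tag{10}$$

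**Lemma 2** *For every $d$, every positive definite $H$ and every $R>0$,*

$$\mathbb E\sup_{\|u\|\le R}\big\{B(u)-\tfrac12\langle u,Hu\rangle\big\}\le\Lambda(H)+2\sqrt R.$$

**Proof** Let $\mathcal U$ be a finite subset of the sphere $\|u\|=R$, and let $M$ be the expected maximum over $\mathcal U$. We first show that $M\le\Lambda(H)$.

Take $0=\lambda_0<\dots<\lambda_N$ and put $a_j=a(\lambda_j)$. Let $\lambda_N$ be so large that $a_N\|u-v\|\ge1$ for distinct $u,v\in\mathcal U$. Define

$$m_j=\frac{\lambda_j-\lambda_{j-1}}{a_j-a_{j-1}},\qquad b_j=\frac1{8a_j}\ \ (j<N),\qquad b_N=0.$$

Strict concavity of $a$ gives $m_1<\dots<m_N$.

Consider the tree with leaves $\alpha\in\mathbb N^N$. Label the children of each vertex of depth $j-1$, in decreasing order, by the points of a Poisson process on $\mathbb R$ with intensity $m_je^{-m_jx}dx$. To each vertex of depth $j\ge1$ attach three variables with laws

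$$\mathsf N(0,(a_j-a_{j-1})I),\qquad \mathsf N(0,R^2(a_j-a_{j-1})),\qquad \mathsf N(0,b_{j-1}-b_j).$$

To the root attach only a vector with law $\mathsf N(0,a_0I)$. All these objects are independent of each other and of $B$. Let $\gamma_\alpha$ be the sum of the labels on the path to $\alpha$, and let $z_\alpha,x_\alpha,x'_\alpha$ be the sums of the three kinds of variables.

If the paths to $\alpha$ and $\beta$ agree exactly up to depth $j$, then

$$\operatorname{Var}\big(B(u)+x_\alpha-B(v)-x_\beta\big)=\|u-v\|+2R^2(a_N-a_j),$$

$$\operatorname{Var}\big(\langle z_\alpha,u\rangle+x'_\alpha-\langle z_\beta,v\rangle-x'_\beta\big)=a_j\|u-v\|^2+2b_j+2R^2(a_N-a_j).$$

The second variance is at least the first. For $j<N$ this is the inequality of arithmetic and geometric means, and for $j=N$ it follows from the choice of $\lambda_N$.

Add $\gamma_\alpha-\frac12\langle u,Hu\rangle$ to both processes. Apply Sudakov–Fernique conditionally on the labels, and pass to all leaves by monotone convergence. For $\|u\|=R$ we have

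$$\langle z,u\rangle-\tfrac12\langle u,Hu\rangle\le\tfrac12\langle z,(H+\lambda_N)^{-1}z\rangle+\tfrac12\lambda_NR^2.$$

Therefore

$$M+\mathbb E\sup_\alpha(\gamma_\alpha+x_\alpha)\le\mathbb E\sup_\alpha\Big(\gamma_\alpha+x'_\alpha+\tfrac12\langle z_\alpha,(H+\lambda_N)^{-1}z_\alpha\rangle\Big)+\tfrac12\lambda_NR^2.\tag{11}$$

Both suprema can be computed. If $(\gamma_i)$ is Poisson with intensity $me^{-mx}dx$ and the $W_i$ are i.i.d. marks, then

$$\mathbb P\{\sup_i(\gamma_i+W_i)\le x\}=\exp(-e^{-mx}\,\mathbb Ee^{mW_1}).$$

So the supremum is distributed as $m^{-1}\log\mathbb Ee^{mW_1}+G/m$, with $G$ standard Gumbel. Apply this from the leaves to the root, noting that $\mathbb Ee^{m_jG/m_{j+1}}<\infty$ because $m_j<m_{j+1}$. For a function $F_N$ of the Gaussian variables on a path, we get

$$\mathbb E\sup_\alpha(\gamma_\alpha+F_N(\alpha))=\mathbb EF_0+c,\qquad F_{j-1}=m_j^{-1}\log\mathbb E_je^{m_jF_j}.$$

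Here $\mathbb E_j$ integrates the variables of depth $j$, and the finite constant $c$ depends only on $m_1,\dots,m_N$.

On the left of (11), $F_0=\frac12R^2\sum_j m_j(a_j-a_{j-1})=\frac12\lambda_NR^2$. On the right we use the Gaussian integral

$$\frac1m\log\mathbb E\,e^{m\langle z+\zeta,A^{-1}(z+\zeta)\rangle/2}=\frac12\langle z,(A-ms)^{-1}z\rangle+\frac1{2m}\log\frac{\det A}{\det(A-ms)},$$

valid for $\zeta\sim\mathsf N(0,sI)$ and $A-ms$ positive definite. At depth $j$ we have $A=H+\lambda_j$ and $A-ms=H+\lambda_{j-1}$. The terms $c$ and $\frac12\lambda_NR^2$ cancel in (11), leaving

$$M\le\frac{a_0\varphi(0)}2+\sum_{j=1}^N\frac1{2m_j}\int_{\lambda_{j-1}}^{\lambda_j}\varphi\,d\lambda+\sum_{j=1}^N\frac{\lambda_j-\lambda_{j-1}}{16a_{j-1}a_j}+\frac{m_N}{16a_N}.$$

Let the mesh tend to zero, and then let $\lambda_N\to\infty$. The last term vanishes because $aa'\to\infty$. By (10), $M\le\Lambda(H)$.

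For the ball, map $u$ to $\bar u=(u,\sqrt{R^2-\|u\|^2})\in\mathbb R^{d+1}$. This map does not decrease distances. With $\bar H=\operatorname{diag}(H,0)+\varepsilon$ we have $\langle u,Hu\rangle=\langle\bar u,\bar H\bar u\rangle-\varepsilon R^2$. By Sudakov–Fernique and continuity, the expected supremum over the ball is at most

$$\Lambda(\bar H)+\tfrac12\varepsilon R^2\le\Lambda(H)+9\cdot4^{-4/3}\varepsilon^{-1/3}+\tfrac12\varepsilon R^2,$$

where we used subadditivity of $x^{2/3}$. Take $\varepsilon=R^{-3/2}$. □

**Lemma 3** *Let $H$ be as in Theorem 2, and put $R^2=3/(8a(0)^2)\asymp d^{2/3}$. Then*

$$\mathbb E\sup_{\|u\|=R}\big\{B(u)-\tfrac12\langle u,Hu\rangle\big\}\ge\Lambda(H)-o(d^{2/3}).$$

**Proof** The function $\xi(q)=(R-\sqrt{R^2-q})/\sqrt2$ has nonnegative Taylor coefficients. Hence there is a centred Gaussian field $F_p(u)$, for $0\le p\le1$ and $\|u\|\le R$, with covariance $\min(p,p')\,\xi(\langle u,u'\rangle)$. In $u$ it is continuous on the closed ball and smooth in the interior. On the sphere, $F_1$ has the same increments in law as $B$, so we may replace $B$ by $F_1$.

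Note that $\xi'(q)=(8(R^2-q))^{-1/2}$ and $\xi''=4(\xi')^3$. Put $q_*=2R^2/3=1/(4a(0)^2)$, so that $\xi'(q_*)=a(0)$. Define

$$A(q)=a(0)q/q_*,\quad\lambda(q)=0\qquad(0\le q\le q_*),$$

$$A(q)=\xi'(q),\quad\lambda(q)=a^{-1}(A(q))\qquad(q_*\le q<R^2).$$

Then $A$ is convex, and on both ranges

$$A'(q)\,\psi(\lambda(q))=1.\tag{12}$$

The function $p(q)=A(q)/\xi'(q)$ increases from $0$ to $1$ on $[0,q_*]$ and then stays at $1$.

*Construction of a path.* Fix $N$ and put $\delta=R^2/N$ and $q_j=j\delta$. For $j<N$, write $A_j,\lambda_j,p_j$ for the values at $q_j$. We construct orthogonal vectors $v_1,\dots,v_N$ of squared length $\delta$, with partial sums $u_j$ and $u_0=0$. Choose $v_1$ deterministically. Let $\Pi_j$ be the projection onto the orthogonal complement of $v_1,\dots,v_j$. For $1\le j<N$ set

$$z_j=\Pi_j\big(\nabla F_{p_j}(u_j)-\nabla F_{p_{j-1}}(u_{j-1})\big),\qquad 
v_{j+1}=\sqrt\delta\,\frac{\Pi_j(H+\lambda_j)^{-1}z_j}{\|\Pi_j(H+\lambda_j)^{-1}z_j\|}.$$

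Suppose first that the path is deterministic. For $i,i'\le j$, any $w'$, and $w$ in the range of $\Pi_j$, differentiation of the covariance gives

$$\operatorname{Cov}\big(\partial_wF_{p_i}(u_i),\partial_{w'}F_{p_{i'}}(u_{i'})\big)=A_{\min(i,i')}\langle w,w'\rangle,$$

$$\operatorname{Cov}\big(\partial_wF_{p_i}(u_i),F_1(u_N)\big)=A_i\langle w,u_N\rangle.$$

In the first identity the term with $\xi''$ vanishes because $w\perp u_{i'}$. Thus $z_j$ is uncorrelated with $z_1,\dots,z_{j-1}$ and has covariance $(A_j-A_{j-1})\Pi_j$. Its covariance with $F_1(u_N)$ is $(A_j-A_{j-1})\Pi_ju_N$.

For the actual path, the linear functionals observed at step $j$ are determined by the earlier observations. Successive Gaussian conditioning therefore gives the same conditional laws as for a deterministic path:

$$z_j\mid z_1,\dots,z_{j-1}\sim\mathsf N\big(0,(A_j-A_{j-1})\Pi_j\big),\qquad 
\mathbb E[F_1(u_N)\mid z_1,\dots,z_{N-1}]=\sum_{j<N}\langle z_j,u_N\rangle.$$

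Given the past, $v_{j+1}$ is an odd function of $z_j$, so it has conditional mean zero. The cross terms drop out, and

$$\mathbb E\big[F_1(u_N)-\tfrac12\langle u_N,Hu_N\rangle\big]=-\tfrac12\langle v_1,Hv_1\rangle+\sum_{j=1}^{N-1}\mathbb E\big[\langle z_j,v_{j+1}\rangle-\tfrac12\langle v_{j+1},Hv_{j+1}\rangle\big].\tag{13}$$

*Evaluation.* Since $\psi(0)\ge d/K^2$ and $\psi(\lambda)\le d/\lambda^2$, we have $a(\lambda)/a(0)\ge(\lambda/K)^{2/3}$. Hence

$$\lambda(q)\lesssim(1-q/R^2)^{-3/4}.\tag{14}$$

For fixed $N$, the matrices $H+\lambda_j$ and their inverses are therefore bounded, and $\Pi_j$ has bounded corank. Apply the law of large numbers for Gaussian quadratic forms. Uniform integrability follows from $\|v_{j+1}\|^2=\delta$. With $\varphi,\psi$ evaluated at $\lambda_j$, the $j$th term in (13) equals

$$\varphi\sqrt{\delta(A_j-A_{j-1})/\psi}-\frac{\delta\varphi}{2\psi}+\frac{\delta\lambda_j}2+o(d^{2/3}).\tag{15}$$

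Let $I(q)=\frac12(\varphi/\psi+\lambda)$, evaluated at $\lambda=\lambda(q)$. By Cauchy–Schwarz, $\varphi/\psi$ increases in $\lambda$, so $I$ is nondecreasing. Also $\varphi/\psi\le K+\lambda$, so $I$ satisfies the bound (14).

By convexity of $A$, its explicit form, and (12),

$$A_j-A_{j-1}\ge\delta A'(q_{j-1})\ge\Big(\frac{N-j}{N-j+1}\Big)^{3/2}\frac\delta{\psi(\lambda_j)}.$$

So (15) is at least $\delta I(q_j)\big(1-2/(N-j+1)\big)-o(d^{2/3})$. Summing over $j$, we find that (13) is at least

$$\int_0^{R^2}I(q)\,dq-O(R^2N^{-1/4})-o(d^{2/3}),$$

where the constant in the $O$-term depends only on $K$.

It remains to identify the integral. By (12),

$$\int_0^{R^2}\frac\varphi\psi\,dq=\int\varphi\,dA=a(0)\varphi(0)+\int_0^\infty\varphi\,a'\,d\lambda.$$

The set $\{q:\lambda(q)>\lambda\}$ has length $1/(8a(\lambda)^2)$, so $\int\lambda(q)\,dq=\int_0^\infty d\lambda/(8a^2)$. By (10), $\int I=\Lambda(H)$. Let $d\to\infty$ and then $N\to\infty$. □

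**Proof of Theorem 2** We have $\Lambda(H)\asymp d^{2/3}$. Fix a large $b$. By Lemmas 2 and 3, the supremum over $\|u\|\le bd^{1/3}$ has mean $\Lambda(H)+o(d^{2/3})$. By Gaussian concentration its variance is at most $bd^{1/3}$. Markov's inequality and (9), applied on dyadic shells, show that the function is positive somewhere outside this ball with probability $O(b^{-3/2})$. Let $b\to\infty$. □

The next lemma transfers the result to the empirical process. For $n^{-1/3}\le r\le n^{-1/3}\log n$, let $\mathcal N_r$ be a $1/n$-net of the ball $\|w\|\le r$ that contains $0$ and has at most $(3n)^d$ points.

**Lemma 4** *Under the conditions of Theorem 1:*

*(a) $\mathbb E\max_{w\in\mathcal N_r}\Xi(w,0)\lesssim\sqrt{dr/n}$ for large $n$, uniformly in $r$.*

*(b) For fixed $\rho>0$ and all sufficiently large fixed $b$,*

$$\sup_{\|w\|\le bn^{-1/3}}\{\Xi(w,0)-\rho Q(w)\}=\tfrac34\rho^{-1/3}\Delta_n+o_P(\Delta_n).$$

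**Proof** For $\rho\ge0$ let $W=\max_{\mathcal N_r}\{\Xi(w,0)-\rho Q(w)\}$. We use Lindeberg's method as in Chatterjee (2005b).

The vector $(n\Xi(w,0))_{w\in\mathcal N_r}$ is a sum of $n$ i.i.d. centred vectors. Their entries are bounded by $2$ and have variance $O(r)$. Replace these vectors one at a time by Gaussian vectors with the same covariance, in the function

$$f(x)=\beta^{-1}\log\sum_we^{\beta(x_w-n\rho Q(w))},\qquad 0<\beta\le1.$$

Let $[\,\cdot\,]_x$ denote the average over $w$ with weights proportional to the summands. For $0\le\tau\le1$, the third derivative of $\tau\mapsto f(x+\tau\zeta)$ is bounded in absolute value by

$$8\beta^2[\,|\zeta_w|^3]_{x+\tau\zeta}\le8\beta^2[\,|\zeta_w|^3e^{|\zeta_w|}]_x\,[e^{|\zeta_w|}]_x .$$

The inequality follows by applying Jensen's inequality to the normalizing constant. If $\zeta$ is either kind of summand and is independent of $x$, the right side has expectation $O(\beta^2r)$.

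The function $f$ differs from the maximum by at most $\beta^{-1}\log|\mathcal N_r|$. So the replacement changes $\mathbb EW$ by $O(\beta^2r+\ell/\beta)$. Take $\beta=(\ell/r)^{1/3}$. By (2), the change is $O(r^{1/3}\ell^{2/3})=o(\sqrt{dr/n})$.

By Lemma 1(c), the resulting Gaussian process has increment variances $(1+o(1))\|L(w-w')\|/n$, uniformly. Sudakov–Fernique in both directions, together with (9), gives

$$\mathbb EW=\mathbb E\sup_{\|w\|\le r}\{n^{-1/2}B(Lw)-\rho Q(w)\}+o(\sqrt{dr/n}).\tag{16}$$

With $\rho=0$ this proves (a).

For (b), take $r=bn^{-1/3}$ and substitute $u=(nd)^{1/3}Lw$. The process in (16) becomes, in law,

$$n^{-2/3}d^{-1/6}\big\{B(u)-\tfrac12\langle u,Hu\rangle\big\},\qquad H=\rho g_0s_0d^{-1/2}L^{-2}.$$

The eigenvalues of $H$ are of order $\rho$, and the range of $u$ lies between two balls with radii of order $bd^{1/3}$. Lemmas 2 and 3 and the homogeneity of $J$ give

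$$\mathbb EW=n^{-2/3}d^{-1/6}\Lambda(H)+o(\Delta_n)=\tfrac34\rho^{-1/3}\Delta_n+o(\Delta_n).$$

By the Efron–Stein inequality and the binomial moment generating function,

$$\operatorname{Var}(nW)\le4\,\mathbb E\max_{\mathcal N_r}nP_n(D(w,0)\triangle C_0)\lesssim nr+\log|\mathcal N_r|\lesssim nr.$$

Thus $W-\mathbb EW=O_P(n^{-2/3})=o_P(\Delta_n)$. By (6), passing from the net to the ball costs $O_P(\ell)=o_P(\Delta_n)$. □

**Proof of Theorem 1** Inequalities below hold with probability tending to one. We have $V_n=O_P(n^{-1/2}+\Delta_n)$. By Lemma 1(b),

$$P_n(D(w,y))-k/n=V_n-y+\Xi(w,y)+O(\|w\|^2+y^2).\tag{17}$$

*I. A lower bound for $s_n$.* Let $w$ attain the supremum in Lemma 4(b), with $\rho=1$, up to $o_P(\Delta_n)$. Fix $\varepsilon>0$ and put $y=V_n+\Xi(w,0)-\varepsilon\Delta_n$. Then $y=O_P(n^{-1/2}+\Delta_n)$. By (4) and (6), the right side of (17) is $\varepsilon\Delta_n+o_P(\Delta_n)$. So $D(w,y)$ contains at least $k$ observations, and $s_n\ge s(w,y)$. Since $\varepsilon$ is arbitrary, (5) gives

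$$g_0(s_n-s_0)\ge V_n+\tfrac34\Delta_n-o_P(\Delta_n).\tag{18}$$

*II. Consistency.* By (3) and the Vapnik–Chervonenkis inequality, $P(C_n)=t+o_P(1)$. Put $c_n=\langle\theta_n,\mu\rangle$. By (A1) and Chebyshev's inequality,

$$P(C_n)\le P(c_nT\ge s_n-d^{-1/4})+Kd^{-1/2}.$$

By (18), $s_n\ge s_0-o_P(1)$. If $c_n\le0$, the probability on the right is at most $P(T<0)\le1-t<t$. Hence $c_n>0$.

Lemma 1(b), with $w=0$ and a small fixed $y>0$, now gives $(s_n-d^{-1/4})/c_n\le s_0+o(1)$. It follows that $c_n\to1$ and $s_n-s_0\to0$ in probability. So $C_n=D(w_n,y_n)$, where $\|w_n\|$ and $y_n/g_0$ are $o_P(1)$. By Lemma 1(a), $P(D(0,y_n))=t+o_P(1)$. Lemma 1(b) and monotonicity then give $y_n=o_P(1)$.

*III. The rate.* Write $Q_n=Q(w_n)$, $\Xi_n=\Xi(w_n,0)$ and $x_n=n^{1/3}\|w_n\|$. Then

$$Q_n\asymp\Delta_nx_n^2,\qquad\sqrt{\ell\|w_n\|}\asymp\Delta_n\sqrt{x_n\log n},\qquad\|w_n\|^2\lesssim Q_n/\sqrt d.$$

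From (3), (6) and (17),

$$|y_n|\lesssim|V_n|+\sqrt{\ell\|w_n\|}+\|w_n\|^2+\ell\lesssim|V_n|+(\Delta_n+Q_n)\sqrt{\log n}.$$

By (4), the first bound gives $y_n^2=o_P(\Delta_n+Q_n)$, and the second gives $\sqrt{\ell|y_n|}=o_P(\Delta_n+Q_n)$. Inserting these in (6) and (17), we obtain

$$y_n=V_n+\Xi_n+o_P(\Delta_n+Q_n).\tag{19}$$

Together with (5) and (18), this yields

$$\Xi_n-Q_n\ge\tfrac34\Delta_n-o_P(\Delta_n+Q_n).\tag{20}$$

In particular $\Xi_n\ge Q_n/2$, and (6) gives $x_n\lesssim(\log n)^{1/3}$.

Suppose that $2^{j-1}\le x_n\le2^j$, where $1\le2^j\le\log n$, and let $r=2^jn^{-1/3}$. By (6), the nonnegative variable $\max_{\mathcal N_r}\Xi(w,0)$ then exceeds a constant multiple of $4^j\Delta_n$. By Lemma 4(a) and Markov's inequality, this has probability $O(2^{-3j/2})$. Summing over $j$ shows that $x_n=O_P(1)$.

*IV. The constants.* Lemma 4(b) now gives, for each fixed $\rho>0$,

$$\Xi_n-\rho Q_n\le\tfrac34\rho^{-1/3}\Delta_n+o_P(\Delta_n).$$

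With $\rho=1$ and (20), we get $\Xi_n-Q_n=\frac34\Delta_n+o_P(\Delta_n)$. This proves (8), by (5) and (19). Subtraction gives

$$(\rho-1)Q_n\ge\tfrac34(1-\rho^{-1/3})\Delta_n-o_P(\Delta_n).$$

Letting $\rho\to1$ from both sides, we find $Q_n=\frac14\Delta_n+o_P(\Delta_n)$. Hence

$$y_n=V_n+\Delta_n+o_P(\Delta_n),\tag{21}$$

and (7) follows from Lemma 1(b). □

We now turn to guaranteed coverage.

**Theorem 3** *Assume the conditions of Theorem 1, fix $\alpha\in(0,1)$, and take $k$ from (1). If $\sqrt n\,\Delta_n\to\eta\in[0,\infty]$, then*

$$\mathbb P\{P(C_n)\ge t\}\to\Phi\Big(z_\alpha-\frac\eta{\sqrt{t(1-t)}}\Big).$$

*In particular, the confidence level tends to $1-\alpha$ if and only if $d=o(n^{1/3})$. It tends to zero if and only if $d/n^{1/3}\to\infty$.*

**Proof** By the binomial central limit theorem, $-\sqrt n\,V_n/\sqrt{t(1-t)}$ converges in law to $\mathsf N(z_\alpha,1)$. Apply (7). The last two assertions follow along subsequences, since $\sqrt n\,\Delta_n\asymp(d/n^{1/3})^{1/2}$. □

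The leading term of the deficit can be removed without estimating $\mu$, $g_0$ or $\Gamma$. We use the half-sample idea of Quenouille (1949). Let $n$ be even and split the sample into two fixed halves. Let $s_n'$ and $s_n''$ be the thresholds of the smallest caps containing $\lceil k/2\rceil$ observations of the respective halves. Define

$$C_n^*=C(\theta_n,s_n^*),\qquad s_n^*=s_n-\frac4{3(2^{2/3}-1)}\Big(\frac{s_n'+s_n''}2-s_n\Big).$$

**Theorem 4** *Under the conditions of Theorem 1, $P(C_n^*)=t-V_n+o_P(\Delta_n)$. If $k$ is given by (1) and $d=O(n^{1/3})$, then*

$$\mathbb P\{P(C_n^*)\ge t\}\to1-\alpha.$$

**Proof** Apply (8) to each half, where $\Delta_n$ is replaced by $2^{2/3}\Delta_n$. The two versions of $V_n$ have average $V_n+O(1/n)$. Hence $g_0(s_n-s_n^*)=\Delta_n+o_P(\Delta_n)$. By (21), $C_n^*=D(w_n,V_n+o_P(\Delta_n))$. Lemma 1(b) gives the first assertion, and the second follows as in Theorem 3. □

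**Remark** At most $d+1$ observations lie on the boundary of $C_n$, and $d=o(n\Delta_n)$ under (2). In our range, adding this number to $k$ therefore removes a vanishing fraction of the deficit. The theorems require $d\to\infty$ and do not give the constants for the circle or for $S^2$.

## 4 Examples

**Rotational symmetry is least favourable.** Since $Y_0$ is a centred unit vector, $\operatorname{tr}\Gamma=1$. For given $g_0$ and $s_0$, the deficit $\Delta_n$ is largest when $\Gamma=I/d$:

$$J(\Gamma)\le3d^{1/3}.$$

To see this, take $H=\Gamma^{-1}$ and $h(\lambda)=(d+\lambda)^{2/3}$. Jensen's inequality gives $\varphi(\lambda)\le d/(d+\lambda)$. Hence

$$\int_0^\infty\psi h=\varphi(0)h(0)+\int_0^\infty\varphi h'\le3d^{2/3}.$$

By Hölder's inequality, $J(\Gamma)\le(\int\psi h)^{2/3}(\int h^{-2})^{1/3}\le3d^{1/3}$.

**Von Mises–Fisher data.** Let $P$ have density proportional to $e^{\kappa\langle\mu,x\rangle}$, with $\kappa/d\to c\in(0,\infty)$. Then $Y$ is uniform and independent of $T$, whose density is proportional to $e^{\kappa x}(1-x^2)^{(d-2)/2}$. Let $x_*\in(0,1)$ solve $c(1-x_*^2)=x_*$. Laplace's method verifies (A1) and (A2), and gives

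$$s_0\to x_*,\qquad g_0\sim\Phi'(\Phi^{-1}(t))\,\frac{\sqrt{d(1+x_*^2)}}{1-x_*^2}.$$

Condition (A3) holds with $\Gamma=I/d$. Therefore

$$n\Delta_n\sim3\Big(\frac{\Phi'(\Phi^{-1}(t))\sqrt{1+x_*^2}}{2\pi x_*}\Big)^{1/3}d^{1/2}n^{1/3}.$$

For $t=0.9$ and $c=2/3$ this is about $1.19\,d^{1/2}n^{1/3}$ observations. If $d\sim n^{1/3}$, the cap with nominal confidence level 95% has a limiting level of about 1%. The corrected cap has limiting level 95%.

**Tangent elliptical data.** Keep the same $T$. Independently of it, let $Y=\Sigma^{1/2}Z/\|\Sigma^{1/2}Z\|$, where $Z$ is standard normal and $\Sigma$ has bounded condition number. These distributions belong to the family of García-Portugués, Paindaveine and Verdebout (2020). The ratio $\operatorname{tr}\Sigma/\|\Sigma^{1/2}Z\|^2$ tends to one in every $L^p$. So (A1)–(A3) hold, with $\Gamma=(1+o(1))\Sigma/\operatorname{tr}\Sigma$ as quadratic forms. The deficit of the previous example is multiplied asymptotically by $J(\Sigma/\operatorname{tr}\Sigma)/(3d^{1/3})$.
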